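\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\d{{\mathrm d}}
\def\LL{{\mathscr L}}
\def\FF{{\mathcal F}}
\def\VV{{\mathbf V}}
\def\one{{\mathbf 1}}
\def\Md{M_{\rm d}}
\def\Ms{M_{\rm s}}

\begin{document}

\title{Stability of cyber-physical systems: exact interval conditions for time-triggered and event-triggered impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Huang derives exponential stability of a stochastic cyber-physical system (CPS) from linear inequalities for two Lyapunov functions and a bound on the impulse intervals. We determine exactly which ranges of intervals, bounded away from zero, these inequalities allow. For deterministic impulse times, an explicit $2\times2$ matrix must have spectral radius below one. When both couplings are nonzero, the resulting bound exceeds Huang's, by a factor that can be arbitrarily large. We then let the impulse times be stopping times, with the jump inequality imposed on stopped moments, and find that a different explicit matrix decides whether a common decay rate is guaranteed. Both criteria yield $p$th moment and almost sure exponential stability for locally Lipschitz coefficients, without linear growth. Planar examples with $p=2$ show that neither can be relaxed. For any number of Lyapunov functions and a memoryless jump inequality, we prove that a known clock-dependent condition is necessary as well as sufficient for a common decay rate under stopping times. Larger sufficient sampling bounds for sampled-data systems follow.
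\end{abstract}

\section{Introduction}

A digital controller learns the state of its plant only at isolated instants, and the spacing of these instants determines what the feedback loop costs to run. It is therefore a basic task of control theory to say how far apart they may be. For a nonlinear or stochastic plant, the available information usually consists of a few Lyapunov inequalities. One would like to extract from them the largest admissible spacing, whether the instants are fixed in advance or triggered by the state.

For deterministic networked systems, explicit bounds were found by Ne\v{s}i\'c and Teel \cite{nt} and enlarged in \cite{ctn,hnph}, under hypotheses in which an auxiliary output links the two subsystems. Stochastic nonlinear sampled-data systems are treated in \cite{gao,sun,you}, and exact thresholds for a scalar equation with sampled Brownian feedback are given in \cite{scalar}. For impulsive systems, the comparison method is classical \cite{lbs}, and small-gain and dwell-time conditions for interconnections can be found in \cite{dkmn,sda}. Closest to our work are Briat's clock-dependent conditions for positive linear systems \cite{briat17,briat18} and linear stochastic systems \cite{briat16}. They concern deterministic impulse times and, for a range of intervals, are proved to be sufficient. Random impulse times generated by a renewal process are studied in \cite{ht,lcld}; such times do not react to the state.

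Huang \cite{huang} models a CPS by a stochastic impulsive differential equation (SiDE) with a continuous physical state and a jumping cyber state. His main result, \cite[Theorem 1]{huang}, is a sufficient bound on deterministic impulse intervals, and he names event-triggered impulses as future work. We keep his Lyapunov inequalities and find the exact condition in both settings. Theorem~\ref{thm:det} gives the best possible bound for deterministic times; its sufficiency part is a comparison argument of the classical kind. Theorem~\ref{thm:stop}, our main result, gives the exact region for stopping times. That region can be much smaller, because a trigger can exploit the noise. Theorem~\ref{thm:as} shows that, for positive couplings and a positive reset factor, even almost sure stability can fail strictly beyond either threshold. Theorem~\ref{thm:N} is a converse theorem for Briat's condition.

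Throughout, ``exact'' refers to the class of all systems that satisfy the given inequalities, and the counterexamples have $p=2$. A particular plant may tolerate longer intervals.

\section{A class of SiDEs with adapted impulse times}\label{sec:model}

Let $(\Omega,\FF,\{\FF_t\},\PP)$ satisfy the usual conditions and carry a vector $\{\FF_t\}$-Brownian motion $B$. Inequalities, maxima $\vee$ and minima $\wedge$ are entrywise, $\one$ is the row vector of ones, and $\rho(\cdot)$ is the spectral radius. A matrix $A$ is Metzler if its off-diagonal entries are nonnegative; then $e^{As}\ge0$ for $s\ge0$. We use the Perron--Frobenius theorem freely. In particular, a matrix $M\ge0$ has $\rho(M)<1$ if $Mm<m$ for some column $m>0$ or $vM<v$ for some row $v>0$.

Following \cite{huang}, consider
\begin{subequations}\label{side}
\begin{align}
\d x&=f(x,y,t)\,\d t+g(x,y,t)\,\d B,\label{sidex}\\
\d y&=\tilde f(x,y,t)\,\d t+\tilde g(x,y,t)\,\d B,\qquad t\ne t_k,\label{sidey}\\
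y(t_k)-y(t_k^-)&=\tilde h_f(x_{t_k^-},y_{t_k^-},k)+\bar h_g(x_{t_k^-},y_{t_k^-},k)\,\bar\xi(k),
\end{align}
\end{subequations}
with state $z=(x,y)\in\RR^n\times\RR^q$ and nonrandom initial value $z_0$. Here $x_{t_k^-},y_{t_k^-}$ are the paths on $[t_{k-1},t_k)$, the noise $\bar\xi(k)$ is $\FF_{t_k}$-measurable, and all coefficients are measurable. We also allow $f,g,\tilde f,\tilde g$ to depend on the latest impulse time $t_*$.

\begin{assumption}\label{ass}
The functions $f,g,\tilde f,\tilde g$ vanish at $z=0$ and are locally Lipschitz in $z$, uniformly in the time variables.
\end{assumption}

This assumption is in force throughout.

\begin{definition}
Fix $0<\ell\le T<\infty$ and $t_0=0$. The sequence $\{t_k\}$ is \emph{adapted} if each $t_k$ is a stopping time and $h_k:=t_k-t_{k-1}\in[\ell,T]$. It is \emph{deterministic} if, in addition, it is nonrandom.
\end{definition}

Any event trigger with waiting time $\ell$ and time-out $T$ produces an adapted sequence. The solution is built one interval at a time. Let $Z_k(s)$, $0\le s\le T$, be the value at time $t_{k-1}+s$ of the solution of \eqref{sidex}--\eqref{sidey} that starts from $z(t_{k-1})$ and receives no further impulse. Then $z(t_{k-1}+s)=Z_k(s)$ for $s<h_k$, and $h_k$ is a stopping time of $\{\FF_{t_{k-1}+s}\}_{s\ge0}$.

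\begin{definition}
For a given $p>0$, the system is \emph{stable with rate $\mu>0$} if its solution is global and, for some $K$,
\begin{equation}\label{stab}
\EE|z(t)|^p\le K|z_0|^pe^{-\mu t}\quad(t\ge0),\qquad
\limsup_{t\to\infty}\frac1t\ln|z(t)|\le-\frac\mu p\quad\text{a.s.}
\end{equation}
for all $z_0$.
\end{definition}

\subsection{Vector Lyapunov functions}

Let $\LL$ be the generator of \eqref{sidex}--\eqref{sidey}, including the time derivative. Suppose that a column $\VV(z,t)$ of $N$ nonnegative $C^{2,1}$ functions and a Metzler matrix $A$ satisfy
\begin{equation}\label{vec}
\underline c\,|z|^p\le\one\VV\le\overline c\,|z|^p,\qquad \LL\VV\le A\VV,
\end{equation}
where $p,\underline c,\overline c>0$ and the last inequality holds for almost all $t$. Fix $\lambda\ge0$ with $\one A\le\lambda\one$ and $A+\lambda I\ge0$. Define
\[
\VV_k(s)=\VV(Z_k(s),t_{k-1}+s),\qquad m_k(s)=\EE\,\VV_k(s\wedge h_k),\qquad 0\le s\le T.
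\]
Thus $m_k(0)$ and $m_k(T)$ are the means of $\VV$ at $t_{k-1}$ and at $t_k^-$. A \emph{weight} is a continuous, piecewise $C^1$ row function $\pi\ge0$ on an interval $[0,s']\subset[0,T]$ with $\pi'+\pi A\le0$.

\begin{lemma}\label{lem:super}
Assume \eqref{vec}.

{\rm(a)} If $m_k(0)$ is finite, then $Z_k$ does not explode, and $\pi(s)\VV_k(s)$ is a supermartingale for every weight $\pi$.

{\rm(b)} If $\one m_k(0)\le C\theta^k|z_0|^p$ for all $k$ and some $\theta\in(0,1)$, then \eqref{stab} holds with $\mu=-T^{-1}\ln\theta$ and with $K$ depending only on $C,\theta,\lambda,T,\underline c$.
\end{lemma}

\subsection{Test systems}

All our converse statements come from one family. Given an $N\times N$ Metzler matrix $A$, a matrix $J\ge0$ and $\sigma>0$, let $\VV(z)=(z_1^2,\dots,z_N^2)^\top$ and
\begin{subequations}\label{test}
\begin{align}
\d z_i&=\tfrac12(A_{ii}-\sigma^2)z_i\,\d t+\sigma z_i\,\d B_{ii}+\sum_{j\ne i}\sqrt{A_{ij}}\,z_j\,\d B_{ij},\label{testflow}\\
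z_i(t_k)&=\big(J\VV(z(t_k^-))\big)_i^{1/2},\label{testjump}
\end{align}
\end{subequations}
where the $B_{ij}$ are independent. If the $i$th rows of $J$ and $I$ coincide, we leave $z_i$ unchanged at $t_k$ instead. All these maps are globally Lipschitz and, for every $\sigma$,
\begin{equation}\label{equal}
\LL\VV=A\VV,\qquad \VV(z(t_k))=J\VV(z(t_k^-)).
\end{equation}

Although $\sigma$ does not appear in \eqref{equal}, a large $\sigma$ drives the state towards the coordinate axes. We borrow this mechanism from the strong-measurement limit of quantum trajectories \cite{bbt,bbccnp} and prove the estimate that we need. Let $\iota(z)$ be the least index maximizing $|z_i|$, and put $H(z)=|z|^2-|z|^{-2}\sum_iz_i^4$, with $H(0)=0$. Then
\begin{equation}\label{H}
\sum_{i\ne\iota(z)}z_i^2\le H(z)\le|z|^2.
\end{equation}

For $\ell<T$, choose an integer $\nu\ge1$ and put $\delta=(T-\ell)/\nu$ and $s_j=\ell+j\delta$. For $\ell=T$, put $\nu=0$ and $s_0=T$. A \emph{rule} $S$ is a list of sets $S_0,\dots,S_\nu\subset\{1,\dots,N\}$ with $S_\nu=\{1,\dots,N\}$. It generates the adapted sequence
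\[
h_k=\min\{s_j:\ \iota(Z_k(s_j))\in S_j\}.
\]
With $P_j$ the coordinate projection onto $S_j$, define the nonnegative matrices
\begin{equation}\label{R}
R_\nu=I,\qquad R_j=P_j+R_{j+1}e^{A\delta}(I-P_j),\qquad M_S=JR_0e^{A\ell}.
\end{equation}

\begin{lemma}\label{lem:test}
{\rm(a)} There is $C=C(A,T)$ such that every solution of \eqref{testflow} satisfies
\[
\EE H(z(s))\le C(\sigma^{-1}+\sigma^{-2}s^{-1})|z_0|^2,\qquad 0<s\le T.
\]
The same holds for any equation with globally Lipschitz coefficients vanishing at $0$ whose generator agrees with that of \eqref{testflow} on $H$ and $|z|^2$.

{\rm(b)} Run \eqref{test} under a rule $S$. If $\rho(M_S)>1$, then $\limsup_{t\to\infty}t^{-1}\ln\EE|z(t)|^2>0$ for some $\sigma$ and $z_0$. If the system is stable with $p=2$ and the same rate $\mu$ for every $\sigma$, then $\rho(M_S)\le e^{-\mu\ell}$.
\end{lemma}

Both lemmas are proved in the Appendix.

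\section{Lyapunov stability of CPSs: exact conditions}

We now take $\VV=(V,\tilde V)^\top$, with nonnegative $C^{2,1}$ functions $V(x,t)$ and $\tilde V(y,t)$, and write $m_k=(u_k,w_k)^\top$. The hypotheses are as follows.
\begin{itemize}
\item[(i)] $c_1|x|^p\le V\le c_2|x|^p$ and $\tilde c_1|y|^p\le\tilde V\le\tilde c_2|y|^p$, with positive constants.
\item[(ii)] $\LL V\le-aV+b\tilde V$ and $\LL\tilde V\le cV+d\tilde V$ for all $(x,y)$ and almost all $t$, with $a,d>0$ and $b,c\ge0$.
\item[(iii)] For some $\beta_1,\beta_2,\beta_3\ge0$ and all $k$ and $z_0$,
\[
w_{k+1}(0)\le\beta_1\sup_{0\le s\le T}u_k(s)+\beta_2\sup_{0\le s\le T}w_k(s)+\beta_3w_k(T).
\]
\end{itemize}
Conditions (i) and (ii) are those of \cite[Theorem 1]{huang}, where $a,b,c,d$ are called $\alpha_1,\alpha_2,\tilde\alpha_1,\tilde\alpha_2$. For deterministic sequences, (iii) is the jump inequality of that theorem, required only along solutions. For adapted sequences, it covers impulses bounded in terms of the state at $t_k^-$ and at fixed offsets after $t_{k-1}$, each offset being truncated at $h_k$.

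Put $\beta=\beta_2+\beta_3$ and $q_0=b\beta_1/a+\beta$. Under an additional linear growth condition, \cite[Theorems 1 and 2]{huang} give stability for deterministic sequences if $0<q_0<1$ and
\begin{equation}\label{huangbound}
T<\hat\tau:=\sup_{q_0<\hat q<1}\frac{-\ln\hat q}{bc/(a\hat q)+d}.
\end{equation}
Our criteria use the matrices
\[
A=\begin{bmatrix}-a&b\\c&d\end{bmatrix},\quad
A_0=\begin{bmatrix}0&b\\0&d\end{bmatrix},\quad
J=\begin{bmatrix}1&0\\\beta_1&\beta\end{bmatrix},\quad
\Md=Je^{AT},\quad \Ms=Je^{A_0(T-\ell)}e^{A\ell}.
\]
Conditions (i) and (ii) imply \eqref{vec}, and $u_{k+1}(0)=u_k(T)$ because $x$ is continuous. By (iii), Lemma~\ref{lem:super}(a) and induction, every $m_k$ is finite.

With these $A$ and $J$, the test system \eqref{test} has the form \eqref{side} with $n=q=1$. By \eqref{equal}, it satisfies (i)--(iii) with $p=2$ for every adapted sequence. It also meets the Lipschitz, growth and jump assumptions as they are formulated in \cite{huang}.

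Finally, let $\alpha_\pm=(d\pm a)/2$ and $\omega=(\alpha_+^2+bc)^{1/2}$. When $q_0<1$, let $\tau^*$ be the first positive zero of
\begin{equation}\label{D}
D(s)=e^{-\alpha_-s}+\beta e^{\alpha_-s}-(1+\beta)\cosh\omega s+\big[(1-\beta)\alpha_+-b\beta_1\big]\frac{\sinh\omega s}{\omega},
\end{equation}
with $\tau^*=\infty$ if there is none.

\subsection{Time-triggered impulses}

\begin{theorem}\label{thm:det}
{\rm(a)} If $\rho(\Md)<1$, then \eqref{stab} holds for every SiDE \eqref{side} with a deterministic sequence that satisfies {\rm(i)--(iii)}. The numbers $K,\mu$ depend only on $\ell,T$ and the constants in {\rm(i)--(iii)}.

{\rm(b)} If $\rho(\Md)\ge1$, then the test system with $t_k=kT$ has a solution for which $\EE|z(t)|^2\not\to0$.

{\rm(c)} $\rho(\Md)<1$ if and only if $q_0<1$ and $T<\tau^*$.
\end{theorem}

\begin{proof}
We first record two facts about $2\times2$ systems and then prove the three assertions.

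{\it Step 1:} For any $2\times2$ matrix $\Psi\ge0$, we have $\rho(J\Psi)<1$ if and only if there is $r>0$ such that $(\bar u,\bar w)^\top=\Psi(1,r)^\top$ satisfies
\begin{equation}\label{cert}
\bar u<1,\qquad \beta_1+\beta\bar w<r.
\end{equation}
Indeed, \eqref{cert} gives $J\Psi(1,r)^\top<(1,r)^\top$. Conversely, if $\rho(J\Psi)<1$, then $m=(I-J\Psi)^{-1}(1,1+\beta_1)^\top$ is positive. Its entries satisfy $m^{(1)}-(\Psi m)^{(1)}=1$ and $m^{(2)}-\beta_1m^{(1)}-\beta(\Psi m)^{(2)}=1$, so $r=m^{(2)}/m^{(1)}$ works.

Next let $(\bar u(s),\bar w(s))^\top=e^{As}(1,r)^\top$. Then $\bar w'\ge0$ and $(e^{as}\bar u')'=be^{as}\bar w'\ge0$. So $\bar u'$ stays nonnegative once it is nonnegative, and for $s'>0$,
\begin{equation}\label{shape}
\bar u(s')<1\quad\Longrightarrow\quad \bar u'(0)<0\ \text{ and }\ \bar u<1\text{ on }(0,s'].
\end{equation}

{\it Step 2:} Let $\rho(\Md)<1$ and take $r$ from \eqref{cert} for $\Psi=e^{AT}$. By \eqref{shape},
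\[
\theta:=\max_{[\ell,T]}\bar u\ \vee\ \frac{\beta_1+\beta\bar w(T)}r<1.
\]
The rows of $e^{A(s-\cdot)}$ are weights on $[0,s]$. Since $h_k$ is nonrandom, Lemma~\ref{lem:super}(a) gives $m_k(s)\le e^{A(s\wedge h_k)}m_k(0)$. If $m_k(0)\le\Lambda(1,r)^\top$, it follows that $u_k\le\Lambda$, $u_k(T)\le\theta\Lambda$ and $w_k\le\Lambda\bar w(T)$. By (iii), $m_{k+1}(0)\le\theta\Lambda(1,r)^\top$. Lemma~\ref{lem:super}(b) now proves (a).

{\it Step 3:} By \eqref{equal}, the test system has $\EE\VV(z(kT))=\Md^k\VV(z_0)$. Choosing $\VV(z_0)$ to be a nonnegative eigenvector for $\rho(\Md)$ proves (b).

{\it Step 4:} The set $\mathcal I=\{s>0:\rho(Je^{As})<1\}$ is open, and by Step 1 it contains $(0,s]$ whenever it contains $s$. If it is nonempty, \eqref{cert} and \eqref{shape} give $r>0$ with $br<a$ and $\beta_1+\beta r<r$, whence $q_0<1$. Conversely, if $q_0<1$, such an $r$ exists and satisfies \eqref{cert} with $\Psi=e^{As}$ for small $s>0$.

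The function $\det(I-Je^{As})$ is positive on $\mathcal I$. It vanishes at a finite right endpoint of $\mathcal I$, where $1$ is an eigenvalue. Finally, the formula $e^{As}=e^{\alpha_-s}[I\cosh\omega s+(A-\alpha_-I)\omega^{-1}\sinh\omega s]$ shows that this determinant equals $e^{\alpha_-s}D(s)$. This proves (c).
\end{proof}

\subsection{Event-triggered impulses}

Without noise, a state-dependent trigger produces a deterministic sequence along each solution, so the argument above still applies. With noise, the trigger can stop the paths on which $V$ is about to decrease and let the others run. In the worst case, this deletes the first column of $A$ once the waiting time has passed.

\begin{theorem}\label{thm:stop}
{\rm(a)} If $\rho(\Ms)<1$, then \eqref{stab} holds for every SiDE \eqref{side} with an adapted sequence that satisfies {\rm(i)--(iii)}. The numbers $K,\mu$ depend only on $\ell,T$ and the constants in {\rm(i)--(iii)}.

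{\rm(b)} If $\rho(\Ms)>1$, then a test system with an adapted sequence has a solution with $\limsup_{t\to\infty}t^{-1}\ln\EE|z(t)|^2>0$.

{\rm(c)} If $\rho(\Ms)=1$, then there is no $\mu>0$ such that all test systems with adapted sequences are stable with $p=2$ and rate $\mu$.
\end{theorem}

\begin{proof}
The suprema in (iii) and the terminal moments need not be maximized by the same trigger, so we control two linear functionals at once. Step 1 constructs a weight, Steps 2 and 3 estimate the two functionals, Step 4 proves (a), and Step 5 proves (b) and (c).

{\it Step 1:} Let $\rho(\Ms)<1$. A small increase of $b,c,\beta_3$ preserves this inequality as well as (ii) and (iii), so we may assume that they are positive. Let $A(s)=A$ for $s<\ell$ and $A(s)=A_0$ for $s\ge\ell$. Let $\Phi'=A(s)\Phi$ with $\Phi(0)=I$, and put $\Psi=\Phi(T)$, so that $\Ms=J\Psi$.

The matrix ${\rm diag}(1,\beta)\Psi$ is positive and at most $\Ms$. Its left Perron vector therefore gives $\eta>0$ and $\rho_0\in(0,1)$ with
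\begin{equation}\label{eta}
(1,\beta\eta)\Psi=\rho_0(1,\eta).
\end{equation}
Let $\pi=(\pi_1,\pi_2)$ solve the adjoint equation
\begin{equation}\label{adj}
\pi'=-\pi A(s)
\end{equation}
with $\pi(T)=(1,\beta\eta)$. Then $\pi\ge0$, $\pi(0)=\rho_0(1,\eta)$, $\pi_2$ is nonincreasing, and $\pi_1=1$ on $[\ell,T]$.

We claim that $c\pi_2(\ell)<a$. Otherwise $\pi(\ell)A\ge0$, so
\[
\pi(0)=\pi(\ell)+\int_0^\ell\pi(\ell)Ae^{As}\,\d s\ge\pi(\ell),
\]
which contradicts $\rho_0<1$. Consequently $\pi'+\pi A=(c\pi_2-a,0)\le0$ on $(\ell,T)$, and $\pi$ is a weight.

{\it Step 2:} The function $\pi^\circ=\pi-(0,\beta_2\eta)$ is also a weight, because $\pi_2\ge\beta\eta$ and the second row of $A$ is nonnegative. Moreover $\pi^\circ(h_k)\ge(1,\beta_3\eta)$. Fix $s\in[0,T]$. Optional stopping, first for $\pi^\circ\VV_k$ and then for $\pi\VV_k$, gives
\[
u_k(T)+\beta_3\eta\,w_k(T)\le\EE\big[(\pi^\circ\VV_k)(s\wedge h_k)\big]\le\pi(0)m_k(0)-\beta_2\eta\,w_k(s).
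\]
Since $s$ is arbitrary, (iii) yields
\begin{equation}\label{first}
u_{k+1}(0)+\eta w_{k+1}(0)\le\rho_0\big(u_k(0)+\eta w_k(0)\big)+\eta\beta_1\sup_su_k(s).
\end{equation}

{\it Step 3:} Fix $s\in[0,T]$, and let $\chi\ge0$ solve \eqref{adj} on $[0,s]$ with $\chi(s)=(1,0)$. Then $\chi(0)=(1,0)\Phi(s)$. If $s>\ell$, then $\chi_1=1$ on $[\ell,s]$. On that interval $\chi_2\le\pi_2<a/c$, since $\chi_2$ and $\pi_2$ solve the same scalar equation and are ordered at $s$. Hence $\chi$ is a weight for every $s$. Also $\chi_1(s\wedge h_k)=1$, because $s\wedge h_k$ either equals $s$ or lies in $[\ell,s]$. Optional stopping gives
\begin{equation}\label{second}
u_k(s)\le\chi(0)m_k(0).
\end{equation}
The Wronskian $\chi_1\pi_2-\chi_2\pi_1$ is positive at $s$, hence also at $0$. So $0\le\chi_2(0)\le\eta\chi_1(0)$, and $\chi(0)$ is a nonnegative combination of $(1,0)$ and $(1,\eta)$.

{\it Step 4:} Take $r$ from \eqref{cert} for the present $\Psi$, and now write $(\bar u(s),\bar w(s))^\top=\Phi(s)(1,r)^\top$. Then
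\[
\theta:=\bar u(T)\vee\frac{\beta_1+\beta\bar w(T)}r<1.
\]
The function $\bar u$ is nondecreasing on $[\ell,T]$, so $\bar u(\ell)<1$. By \eqref{shape}, $\bar u\le1$ on all of $[0,T]$. Suppose that
\begin{equation}\label{ind}
u_k(0)\le\Lambda,\qquad u_k(0)+\eta w_k(0)\le\Lambda(1+\eta r).
\end{equation}
By Step 3, $u_k(s)\le\Lambda\chi(0)(1,r)^\top=\Lambda\bar u(s)$. Thus $\sup_su_k(s)\le\Lambda$ and $u_{k+1}(0)\le\theta\Lambda$. By \eqref{first} and \eqref{eta},
\[
u_{k+1}(0)+\eta w_{k+1}(0)\le\Lambda\big[\bar u(T)+\eta\big(\beta\bar w(T)+\beta_1\big)\big]\le\theta\Lambda(1+\eta r).
\]
So \eqref{ind} holds for $k+1$ with $\theta\Lambda$ in place of $\Lambda$. It holds for $k=1$ with $\Lambda$ a constant multiple of $|z_0|^p$. Lemma~\ref{lem:super}(b) proves (a).

{\it Step 5:} Take the rule with $S_j=\{1\}$ for $j<\nu$. It applies the impulse at the first grid time at which $|y|\le|x|$, or else at the time-out. If $\ell=T$, then $M_S=\Ms$. Otherwise put $P={\rm diag}(1,0)$. Since $R_jP=P$ and $A(I-P)=A_0$, \eqref{R} gives
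\[
R_0=\big(P+e^{A\delta}(I-P)\big)^\nu=\big(I+\delta A_0+O(\delta^2)\big)^\nu\longrightarrow e^{A_0(T-\ell)}\qquad(\nu\to\infty).
\]
Hence $\rho(M_S)\to\rho(\Ms)$, and Lemma~\ref{lem:test}(b) proves (b) and (c).
\end{proof}

We next compare the criteria with \eqref{huangbound} and examine the role of the waiting time.

\begin{corollary}\label{cor}
Let $bc>0$ and $q_0<1$, and put
\[
\tau_1=\frac1d\ln\frac{bc+ad}{bc+adq_0}.
\]

{\rm(a)} $\hat\tau<\tau_1<\tau^*$.

{\rm(b)} If $\beta_1=0$ and $T\le\tau_1$, then $\rho(\Ms)<1$ for every $\ell\in(0,T]$.

{\rm(c)} If $\beta_1>0$ or $T>\tau_1$, then $\rho(\Ms)>1$ for all sufficiently small $\ell>0$.
\end{corollary}

\begin{proof}
Let $\kappa=bc/a$, so that $\tau_1=\int_{q_0}^1(\kappa+d\,\xi)^{-1}\d\xi$.

(a) The quotient in \eqref{huangbound} equals $\int_{\hat q}^1(\kappa\xi/\hat q+d\,\xi)^{-1}\d\xi$. It extends continuously to $[q_0,1]$ and is less than $\tau_1$ at each point, so $\hat\tau<\tau_1$.

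Next let $(\bar u,\bar w)^\top=e^{As}(1,r)^\top$ and $\xi=b\bar w/a$. Then $\bar u'=a(\xi-\bar u)$ and $\xi'=\kappa\bar u+d\,\xi$. Take $\xi(0)=q_0$. As long as $\xi<1$ and $s>0$, we have $\bar u<1$ and $\xi'<\kappa+d\,\xi$. Hence $\xi(\tau_1)<1$ and $\bar u(\tau_1)<1$. Both inequalities persist for $\xi(0)$ slightly above $q_0$, and then $\beta_1+\beta\bar w(\tau_1)\le aq_0/b<r$. This is \eqref{cert}, so $\tau_1<\tau^*$.

(b) Let $\varphi'=-b-d\,\varphi$ with $\varphi(0)=a/c$, and let $\pi=(1,\varphi)$. Since $\varphi(\tau_1)=\beta a/c$, we have $\pi(0)J\le\pi(T)$. Since $\pi'+\pi A_0=0$, it follows that
\[
\pi(0)\Ms\le\pi(\ell)e^{A\ell}=\pi(0)-\int_0^\ell(a-c\varphi(s),0)\,e^{As}\,\d s<\pi(0).
\]

(c) With $\Psi=e^{A_0(T-\ell)}e^{A\ell}$,
\[
\det(I-\Ms)=(1-\Psi_{11})(1-\beta\Psi_{22})-\Psi_{12}(\beta_1+\beta\Psi_{21}).
\]
Let $E=(e^{dT}-1)/d$. As $\ell\to0$, we have $1-\Psi_{11}=(a-bcE)\ell+O(\ell^2)$, $\Psi_{21}=ce^{dT}\ell+O(\ell^2)$, $\Psi_{12}\to bE$ and $\Psi_{22}\to e^{dT}$. If $\beta_1>0$, the determinant tends to $-\beta_1bE<0$. If $\beta_1=0$, it equals $[a(1-\beta e^{dT})-bcE]\ell+o(\ell)$, and the bracket is negative for $T>\tau_1$. A negative determinant forces a real eigenvalue above $1$.
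\end{proof}

\begin{remark}
For $\beta_1=0$, the number $\tau_1$ has the form of the Ne\v{s}i\'c--Teel bound \cite{nt}, with growth rate $d$, gain $bc/a$ and contraction factor $\beta$. The function $V+\varphi\tilde V$ behind (b) is of the type introduced in \cite{ctn}. By Corollary~\ref{cor}, this bound is conservative under (i)--(iii) for deterministic times. It is exactly the best one for stopping times with arbitrarily short waiting time.
\end{remark}

The test systems have strong noise, and growth of a second moment does not imply growth of sample paths. A nonlinear modification provides this as well.

\begin{theorem}\label{thm:as}
Let $bc\beta>0$ and $\rho(\Md)>1$ (resp.\ $\rho(\Ms)>1$). There are an SiDE \eqref{side} with $n=q=1$ and globally Lipschitz coefficients, depending on time only through $t-t_*$, and a deterministic (resp.\ adapted) sequence such that {\rm(i)--(iii)} hold with $p=2$ and
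\[
\liminf_{t\to\infty}\frac1t\ln|z(t)|>0\quad\text{a.s. for every }z_0\ne0.
\]
\end{theorem}

\begin{proof}
The first case is the second with $\ell=T$. By Step 5 above, fix a rule with $\varrho:=\rho(M_S)>1$. The matrix $M_S$ is positive, so $vM_S=\varrho v$ for some row $v>0$. Put $\pi^{j}=vJR_j$, and define $\pi(s)=\pi^{j}e^{A(s_j-s)}$, where $s_j$ is the first grid point with $s_j\ge s$. Then $\pi(0)=\varrho v$. The entries of $\pi$ and $vJ$ lie between positive constants independent of $\sigma$.

Write \eqref{testflow} as $\d z=Fz\,\d t+\sum_lG_lz\,\d B_l$. Let $\Pi={\rm diag}\,\pi(t-t_*)$ and $\eta_l=z^\top\Pi G_lz/z^\top\Pi z$. As in the normalization of a linear stochastic Schr\"odinger equation \cite{bg}, replace \eqref{testflow} by
\[
\d z=\Big[F+\sum_l\big(\eta_lG_l-\tfrac12\eta_l^2I\big)\Big]z\,\d t+\sum_l(G_l-\eta_lI)z\,\d B_l,
\]
keeping \eqref{testjump} and the rule. The new coefficients are homogeneous of degree one, with bounded derivatives off the origin, so they are globally Lipschitz.

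Let $\Theta$ be smooth off the origin and homogeneous of degree two. By Euler's identities $z^\top\nabla\Theta=2\Theta$ and $\nabla^2\Theta\,z=\nabla\Theta$, all terms of $\LL\Theta$ that contain $\eta_l$ cancel. Thus \eqref{equal} and Lemma~\ref{lem:test}(a) remain valid.

Between grid points, $W(s)=\pi(s)\VV_k(s)$ has zero drift. Its diffusion coefficients $2z^\top\Pi(G_l-\eta_lI)z$ vanish too, so it is constant there. At a grid point $s_j\le h_k$, replace the row $\pi^j$ by $vJ$ if $h_k=s_j$, and by $\pi^{j+1}e^{A\delta}$ if $h_k>s_j$. By \eqref{R}, the entry with index $\iota(Z_k(s_j))$ does not change in either case. By \eqref{H}, $\ln W$ changes by at most $CH(Z_k(s_j))/|Z_k(s_j)|^2\le C$, with $C$ independent of $\sigma$. In particular, $|Z_k(s)|/|Z_k(0)|$ stays between positive constants independent of $\sigma$ for $s\le h_k$.

Now $W$ starts at $\varrho\,v\VV(z(t_{k-1}))$ and ends at $v\VV(z(t_k))$. So the increments of $\ln v\VV(z(t_k))$ are bounded. By Lemma~\ref{lem:test}(a), their means given $\FF_{t_{k-1}}$ exceed $\frac12\ln\varrho$ if $\sigma$ is large. The strong law for bounded martingale differences and $t_k\le kT$ complete the proof.
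\end{proof}

\subsection{Any number of Lyapunov functions}

We now allow every component of $z$ to jump, with $z(t_k)$ being $\FF_{t_k}$-measurable. Section~\ref{sec:model} applies without change. The jump inequality is taken to be memoryless:
\begin{equation}\label{jumpN}
m_{k+1}(0)\le Jm_k(T)\qquad\text{for all }k\text{ and }z_0.
\end{equation}

\begin{theorem}\label{thm:N}
Let $A$ be an $N\times N$ Metzler matrix, $J\ge0$ and $0<\ell<T$. The following are equivalent.

{\rm(a)} There is $\mu>0$ such that every system with an adapted sequence that satisfies \eqref{vec} and \eqref{jumpN} is stable with rate $\mu$.

{\rm(b)} There is a $C^1$ row function $\zeta>0$ on $[0,T]$ with $\zeta'+\zeta A\le0$ and $\zeta(0)J<\zeta(s)$ for all $s\in[\ell,T]$.
\end{theorem}

\begin{proof}
Under (b), $\zeta(0)J\le\theta\zeta(s)$ on $[\ell,T]$ for some $\theta\in(0,1)$. Then
\[
\zeta(0)m_{k+1}(0)\le\theta\,\EE[\zeta(h_k)\VV_k(h_k)]\le\theta\zeta(0)m_k(0),
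\]
and Lemma~\ref{lem:super}(b) gives (a).

Assume (a). Fix $\theta\in(e^{-\mu\ell},1)$ and a grid with $\theta\le e^{-\lambda\delta}$. By Lemma~\ref{lem:test}(b), each of the finitely many rules on this grid has $\rho(M_S)<\theta$. Hence $(\theta I-M_S)^{-1}\ge0$ and $v_S:=\one(\theta I-M_S)^{-1}>0$. Choose $S$ for which $v=v_S$ has the largest sum of entries, and define
\[
\pi^\nu=vJ,\qquad \pi^j=vJ\vee\pi^{j+1}e^{A\delta},\qquad S_j'=\{i:\pi^j_i=(vJ)_i\}.
\]
Backward induction in \eqref{R} gives $vJR_j\le\pi^j$ for every rule, with equality for $S'$. Thus $vM_{S'}\ge vM_S=\theta v-\one$, which implies $v\le v_{S'}$. By maximality $v=v_{S'}$, and so
\[
\pi^0e^{A\ell}=vM_{S'}=\theta v-\one.
\]

For $s\le T$, let $\pi(s)=\pi^je^{A(s_j-s)}$, where $s_j$ is the first grid point with $s_j\ge s$. This function solves $\pi'+\pi A=0$ off the grid and has only downward jumps. Hence $\pi'+\pi A\le0$ as a distribution on $(-\infty,T)$. Moreover $\pi(0)<\theta v$, and $\pi\ge e^{-\lambda\delta}vJ$ on $[\ell-\delta,T]$.

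Convolve $\pi$ with a smooth probability density supported in $(0,\varepsilon)$, and add $\varepsilon e^{-\lambda s}\one$. For small $\varepsilon<\delta$, the result is a smooth positive weight $\zeta$ with $\zeta(0)\le\theta v$ and $\zeta>e^{-\lambda\delta}vJ\ge\zeta(0)J$ on $[\ell,T]$.
\end{proof}

\begin{remark}
Condition (b) is condition (b) of \cite[Theorem 4]{briat18}, given there as a sufficient condition for deterministic positive systems. Theorem~\ref{thm:N} identifies the property for which it is also necessary. The passage from $S$ to $S'$ is the policy improvement step of dynamic programming, cf.\ \cite{hm}.
\end{remark}

\section{Stability of sampled-data control systems}

Consider
\begin{equation}\label{sd}
\d x(t)=[\bar f(x(t))+\bar Bx(t_*)]\,\d t+\bar g(x(t))\,\d B(t),
\end{equation}
where $\bar f,\bar g$ are locally Lipschitz and vanish at $0$. As in \cite{huang}, the error $y(t)=x(t)-x(t_*)$ turns \eqref{sd} into an SiDE \eqref{side}. Both components have drift $\bar f(x)+\bar B(x-y)$ and diffusion $\bar g(x)$, and $y(t_k)=0$. The Lyapunov hypotheses below are those of \cite[Theorem 5]{huang}.

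\begin{theorem}\label{thm:sd}
Let $V=x^\top Px$ and $\tilde V=y^\top\tilde Py$ be positive definite. Suppose that, for positive $\bar\alpha,\bar\alpha_b,\gamma_1,\gamma_2$ and all $x,y$,
\begin{gather*}
2x^\top P[\bar f(x)+\bar Bx]+{\rm trace}[\bar g^\top(x)P\bar g(x)]\le-2\bar\alpha V(x),\\
V(\bar By)\le\bar\alpha_b\tilde V(y),\qquad \LL\tilde V\le\gamma_1V+\gamma_2\tilde V.
\end{gather*}
Put $(a,b,c,d)=(\bar\alpha,\bar\alpha_b/\bar\alpha,\gamma_1,\gamma_2)$. Then \eqref{sd} is mean-square and almost surely exponentially stable

{\rm(a)} for every deterministic sequence, if
\begin{equation}\label{sddet}
(e^{AT})_{11}=\frac{\omega-\alpha_+}{2\omega}e^{(\alpha_-+\omega)T}+\frac{\omega+\alpha_+}{2\omega}e^{(\alpha_--\omega)T}<1;
\end{equation}

{\rm(b)} for every adapted sequence, if
\begin{equation}\label{sdstop}
(e^{A\ell})_{11}+\frac bd\big(e^{d(T-\ell)}-1\big)(e^{A\ell})_{21}<1.
\end{equation}
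Condition \eqref{sdstop} holds for every $\ell\in(0,T]$ if $T\le\tau_1=\gamma_2^{-1}\ln\big(1+\bar\alpha^2\gamma_2/(\bar\alpha_b\gamma_1)\big)$.
\end{theorem}

\begin{proof}
We have $\LL V\le-2\bar\alpha V-2x^\top P\bar By\le-\bar\alpha V+(\bar\alpha_b/\bar\alpha)\tilde V$, so (ii) holds. Condition (iii) holds with $\beta_1=\beta_2=\beta_3=0$. Then $J={\rm diag}(1,0)$, and the left sides of \eqref{sddet} and \eqref{sdstop} are $\rho(\Md)$ and $\rho(\Ms)$. Apply Theorems~\ref{thm:det}(a) and \ref{thm:stop}(a) and Corollary~\ref{cor}(b).
\end{proof}

\begin{remark}
The test systems are not of the form \eqref{sd}, so Theorem~\ref{thm:sd} claims only sufficiency. For a linear plant with deterministic sampling, methods that use the whole model, such as \cite{briat16}, can certify longer intervals than a criterion based on four constants.
\end{remark}

\section{Illustrative examples}

{\bf Example 1.} We apply Theorem~\ref{thm:sd} to constants reported in \cite[Section VI]{huang}, without changing the controllers or the Lyapunov functions. The first three rows come from Example 1 there and the last from its nonlinear Example 2. The last two columns are rounded down.

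\begin{center}
\begin{tabular}{cccc|ccc}
\hline
$\bar\alpha$&$\bar\alpha_b$&$\gamma_1$&$\gamma_2$&bound of \cite{huang}&$\tau_1$ (adapted)&$\tau^*$ (deterministic)\\
\hline
4.3957&241.9335&1.2491&60.5024&0.0116&0.0261&0.0431\\
4.4352&6.5438&57.5429&61.6297&0.0102&0.0233&0.0390\\
3.6536&4.2422&26.2456&26.7130&0.0235&0.0537&0.0895\\
3.4369&0.1507&137.2912&142.0755&0.0175&0.0310&0.0436\\
\hline
\end{tabular}
\end{center}

{\bf Example 2.} Let $b=a$, $c=d=1$ and $\beta_1=\beta_2=\beta_3=0$. For every $a$, we have $\hat\tau\le1/e$ and $\tau_1=\ln2$. Since $0<\omega-\alpha_+<1$ and $2\omega>a+1$, the formula in \eqref{sddet} gives
\[
\rho(\Md)\le\frac{e^{2T}}{a+1}+e^{-aT}.
\]
Thus $\tau^*\to\infty$ as $a\to\infty$, and both $\tau^*/\hat\tau$ and $\tau^*/\tau_1$ are unbounded.

On the other hand, $(e^{A\ell})_{11}\ge e^{-a\ell}$ and $(e^{A\ell})_{21}\ge(1-e^{-a\ell})/a$. Therefore
\[
\rho(\Ms)\ge e^{-a\ell}+(e^{T-\ell}-1)(1-e^{-a\ell})>1\qquad\text{whenever }T-\ell>\ln2.
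\]
Take $a=10$ and $[\ell,T]=[0.3,1]$. The test system is then linear and time-invariant, with reset $y(t_k)=0$. For every $\sigma$, it is mean-square exponentially stable under all deterministic sequences. For suitable $\sigma$ and $\nu$, it is mean-square unstable under the trigger in Step 5 of Theorem~\ref{thm:stop}, whose intervals lie in the same range.

\section{Conclusion and future work}

The Lyapunov inequalities of \cite{huang} guarantee a common exponential decay rate exactly when $\rho(Je^{AT})<1$ for deterministic impulse times. With the jump inequality imposed on stopped moments, they do so for stopping times exactly when $\rho(Je^{A_0(T-\ell)}e^{A\ell})<1$. Any larger range of intervals must use further information about the system.

Several questions remain. We have not determined whether the threshold of Theorem~\ref{thm:stop} is exact for almost sure stability when $bc\beta=0$. Nor have we found the exact thresholds within the subclass \eqref{sd}. It would also be useful to extend Theorem~\ref{thm:N} to impulses with memory.

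\section*{Appendix}

{\it Proof of Lemma \ref{lem:super}:} (a) By It\^o's formula, $\pi\VV_k$ has drift at most $(\pi'+\pi A)\VV_k\le0$. Stopped when $|Z_k|$ reaches $L$, it is a nonnegative local supermartingale with integrable initial value, hence a supermartingale. The weight $e^{-\lambda s}\one$ shows that $|Z_k|$ reaches $L$ by time $T$ with probability at most $e^{\lambda T}\one m_k(0)/(\underline cL^p)$. Letting $L\to\infty$ excludes explosion, and Fatou's lemma removes the stopping.

(b) Apply optional stopping to $e^{-\lambda s}\one\VV_k(s)$ at the $\FF_{t_{k-1}}$-measurable time $((t-t_{k-1})\vee0)\wedge T$. With $C'=Ce^{\lambda T}/\underline c$, this gives
\[
\EE\big[|z(t)|^p1_{\{t_{k-1}\le t<t_k\}}\big]\le C'\theta^k|z_0|^p.
\]
The event is empty unless $k>t/T$, so summation over $k$ proves the moment bound. For $\theta<\theta_1<1$, the maximal inequality for nonnegative supermartingales gives
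\[
\PP\Big(\sup_{s\le T}|Z_k(s)|^p>\theta_1^k\Big)\le C'(\theta/\theta_1)^k|z_0|^p.
\]
By the Borel--Cantelli lemma, almost surely $|z(t)|^p\le\theta_1^{t/T}$ for all large $t$. Let $\theta_1\downarrow\theta$. \hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lem:test}:} {\it Step 1.} We prove (a). Let $z_0\ne0$. The solution never reaches $0$, since $\ln|z|$ has bounded drift and diffusion coefficients. Write $V_i=z_i^2$, $\Sigma=|z|^2$ and $r_i=V_i/\Sigma$. On functions of $\VV$, the generator of \eqref{testflow} is
\[
\LL=\LL_0+2\sigma^2\sum_iV_i^2\frac{\partial^2}{\partial V_i^2},
\]
where $\LL_0$ does not depend on $\sigma$. By homogeneity, $\LL_0H\le C_0\Sigma$ for some $C_0=C_0(A)>0$. Since $H=\Sigma-\sum_iV_i^2/\Sigma=\Sigma\sum_ir_i(1-r_i)$,
\[
\frac{\partial^2H}{\partial V_i^2}=-\frac2\Sigma\Big(1-2r_i+\sum_jr_j^2\Big)\le-\frac2\Sigma(1-r_i)^2.
\]
The Cauchy--Schwarz inequality now gives $\LL H\le C_0\Sigma-4\sigma^2H^2/(N\Sigma)$.

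Put $\phi(s)=\EE H(z(s))/|z_0|^2$. We have $\EE\Sigma\le e^{\lambda T}|z_0|^2$ and $(\EE H)^2\le\EE[H^2/\Sigma]\,\EE\Sigma$. Hence, almost everywhere,
\[
\phi'\le C_1-C_2\sigma^2\phi^2,\qquad C_1=C_0e^{\lambda T},\quad C_2=4e^{-\lambda T}/N.
\]
The function $\sigma^{-1}\sqrt{C_1/C_2}+(C_2\sigma^2s)^{-1}$ is a supersolution that is infinite at $s=0$. It therefore bounds $\phi$, which proves (a).

{\it Step 2.} Fix a rule, and write $h=h_1$ and $\VV(s)=\VV_1(s)$. Set
\[
Y_j=\VV(h)1_{\{h<s_j\}}+R_j\VV(s_j)1_{\{h\ge s_j\}}.
\]
Then $\EE Y_0=R_0e^{A\ell}\VV(z_0)$ and $Y_\nu=\VV(h)$. By \eqref{equal} and \eqref{R},
\[
\EE[Y_{j+1}-Y_j\mid\FF_{s_j}]=(I-R_{j+1}e^{A\delta})\big[(I-P_j)1_{\{h=s_j\}}-P_j1_{\{h>s_j\}}\big]\VV(s_j).
\]
On each of the two events, the projection removes the coordinate $\iota(Z_1(s_j))$. By \eqref{H}, the norm of the right side is at most $CH(Z_1(s_j))$, with $C$ independent of $\sigma$.

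Sum over $j$, use (a), and apply the strong Markov property at $t_k$. The vectors $g_k=\EE\VV(z(t_k))$ then satisfy
\begin{equation}\label{pert}
|g_{k+1}-M_Sg_k|\le\varepsilon_\sigma|g_k|,
\end{equation}
where $\varepsilon_\sigma$ does not depend on $k$ or $z_0$ and tends to $0$ as $\sigma\to\infty$.

{\it Step 3.} We may assume $\rho(M_S)>0$. Let $0<\theta<\rho(M_S)$. Split $\RR^N=E^+\oplus E^-$ into the invariant subspaces of $M_S$ for the eigenvalues of maximal modulus and for the others. There are $\theta<\theta_1<\theta_2<\rho(M_S)$ and norms on these subspaces with $\|M_Sg\|\ge\theta_2\|g\|$ on $E^+$ and $\|M_Sg\|\le\theta_1\|g\|$ on $E^-$. If $\|g_k^-\|\le\|g_k^+\|$, then \eqref{pert} gives
\[
\|g_{k+1}^+\|\ge(\theta_2-C\varepsilon_\sigma)\|g_k^+\|,\qquad
\|g_{k+1}^-\|\le(\theta_1+C\varepsilon_\sigma)\|g_k^+\|.
\]
For large $\sigma$, the cone $\|g^-\|\le\|g^+\|$ is therefore preserved and $\|g_{k+1}^+\|\ge\theta\|g_k^+\|$. Choose $\VV(z_0)$ to be a nonnegative eigenvector for $\rho(M_S)$. Then $\EE|z(t_k)|^2\ge c_0\theta^k$ for some $c_0>0$.

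No impulse occurs in $(t_k,t_k+\ell)$, so $\EE|z(t_k+s)|^2\ge e^{-\lambda s}\EE|z(t_k)|^2$ for $s<\ell$. Since $k\ell\le t_k\le kT$,
\[
\int_{k\ell}^{(k+1)T}\EE|z(t)|^2\,\d t\ge\EE\int_{t_k}^{t_k+\ell}|z(t)|^2\,\d t\ge c_0\ell e^{-\lambda\ell}\theta^k.
\]
If $\rho(M_S)>1$, take $\theta>1$ to obtain $\limsup_{t\to\infty} t^{-1}\ln\EE|z(t)|^2\ge T^{-1}\ln\theta>0$. If the system is stable with rate $\mu$ for every $\sigma$, the left side is $O(e^{-\mu\ell k})$, so $\theta\le e^{-\mu\ell}$. Letting $\theta\uparrow\rho(M_S)$ completes the proof. \hfill$\Box$

\end{document}
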